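# A MINIMAL RESIDUAL METHOD WITH LOGARITHMICALLY MANY GLOBAL SYNCHRONIZATIONS FOR NONSYMMETRIC LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the global reductions needed by Krylov solvers when operations on long vectors suffer rounding errors and scalar operations are exact. For any matrix of order $n$ and norm at most 1, we give a randomized method with $\lceil\log_2m\rceil+2$ reductions, at most $15m$ matrix-vector products and $O(\log(mn/\delta))$ digits. With high probability it attains the GMRES minimum of step $m$, up to a penalty of $\delta$ times one plus the size of the residual polynomial on the $\delta$-pseudospectrum. The penalty cannot be dropped. For an explicit matrix of condition number 8, every method in the same model that uses polynomially many vectors and $O(\log m)$ digits needs $\Omega(m/\log m)$ reductions.

## 1. Introduction

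Discretizing a partial differential equation usually produces a sparse linear system $Ax=b$ whose order $n$ rules out elimination. When $A$ is nonsymmetric, the standard remedies are minimal residual methods such as GCR [6] and GMRES [13]. Yun [19] characterized the breakdown of GCR on indefinite systems and parallelized two methods which are free of it, GMRES and GMORTH. That paper singles out synchronization as an obstacle to parallel efficiency, yet in both methods all processors must meet at every step to form inner products. We ask how many such meetings are really needed.

Throughout this paper, arithmetic is complex, $\|\cdot\|$ is the 2-norm, and $\mathcal P_d$ is the space of polynomials of degree at most $d$. A *residual polynomial* is one with $p(0)=1$. Started from zero, $m$ steps of GMRES minimize $\|p(A)b\|$ over the residual polynomials in $\mathcal P_m$. We write $\|p\|_K=\max_{z\in K}|p(z)|$. The *pseudospectrum* $\Lambda_\delta=\{z:\sigma_{\min}(zI-A)\le\delta\}$ is the union of the spectra of $A+E$ over $\|E\|\le\delta$, see [15].

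In exact arithmetic one synchronization suffices, since all inner products of $b,Ab,\ldots,A^mb$ can be formed together. This basis is often exponentially ill-conditioned, so the question is one about rounding errors. Low-synchronization versions of GMRES keep one reduction per step [14]. The $s$-step methods [3, 8] keep a fixed number per $s$ steps, and Chebyshev or Newton bases [10, 1] permit a larger $s$. Increasing and adaptive block sizes were proposed in [9] and [17]. The stability analysis in [2] depends on the conditioning of the basis produced. Hybrid methods learn a polynomial and reuse it [12], and [18] builds one by the Arnoldi process on a contour. To our knowledge, none of these has an a priori guarantee for general matrices with blocks much longer than the number of digits carried. The lower bounds of [4] count matrix-vector products rather than synchronizations.

We use the three kernels of [19]: the matrix times vector operation (SPMV), the vector update and the inner product. Their computed results satisfy

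$$\|\mathrm{fl}(Av)-Av\|\le u\|A\|\|v\|,\tag{1.a}$$

$$\Big\|\mathrm{fl}\Big(\sum\alpha_iv_i\Big)-\sum\alpha_iv_i\Big\|\le u\sum|\alpha_i|\|v_i\|,\tag{1.b}$$

$$|\mathrm{fl}(v,w)-(v,w)|\le u\|v\|\|w\|.\tag{1.c}$$

Barring overflow and underflow, floating point arithmetic obeys these bounds with $u$ equal to the unit roundoff times a polynomial in the dimensions.

A *method* applies these kernels, starting from $b$. It may draw random scalars and standard Gaussian vectors, the latter stored with relative error at most $u$. A *synchronization* is one batch of inner products of vectors already formed, and it is the only way in which the method learns about its vectors. Communication inside an SPMV is not counted. Scalar operations need no communication and are taken to be exact. The errors are arbitrary subject to (1.a)–(1.c), except that they cannot depend on future random draws.

Let $\|A\|\le1$ and $\|b\|=1$. There are two natural ways to make the GMRES residual insensitive to perturbations $\|E\|\le\delta$ and $\|e\|\le\sqrt\delta$:

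$$\overline R_m=\min_p\max_{E,e}\|p(A+E)(b+e)\|,\qquad \underline R_m=\max_{E,e}\min_p\|p(A+E)(b+e)\|,$$

where $p$ ranges over the residual polynomials in $\mathcal P_m$. The goal of this paper is to show that the synchronization costs of these two quantities differ exponentially. For $\delta\le1/(1000mn)$ and $u$ below a fixed power of $\delta$, the value $\overline R_m$ is nearly attained for every matrix, with high probability, using $\lceil\log_2m\rceil+2$ synchronizations. In contrast, a method that forms $T$ vectors may need order $m/\log(T/u)$ synchronizations to approach $\underline R_m$.

This paper is organized as follows. In Section 2, we introduce a norm on polynomials and show that a well-conditioned basis of degree $d$ yields one of degree $2d-1$. In Section 3, we present the parallel algorithm and prove its convergence under rounding errors. In Section 4, we describe a test problem, prove the lower bound and draw some conclusions.

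## 2. Polynomial bases for indefinite linear systems

In Sections 2 and 3 we assume only that

$$\|A\|\le1,\qquad\|b\|=1,\qquad m\ge2,\qquad0<\delta\le\frac1{1000mn},\tag{2.1}$$

and we put $\rho=\delta^3$, $\sigma=\delta^7/2$ and $\tau=\sigma/(4m)$. We write $X\lesssim Y$ if $X\le\delta^{-c}Y$ for an absolute constant $c$. Thus constants and fixed powers of $m,n,1/\rho,1/\sigma,1/\tau$ are $\lesssim1$.

For a Hermitian form $f$ on polynomials, write $f(p)=f(p,p)$. Let $f\otimes f'$ be the form on polynomials in two variables whose matrix is the Kronecker product. If $g,g'$ are positive semidefinite, then

$$|f|\le g\ \text{ and }\ |f'|\le g'\quad\text{imply}\quad|f\otimes f'|\le g\otimes g'.$$

This follows by adding the semidefinite forms $(g+f)\otimes(g'\pm f')$ and $(g-f)\otimes(g'\mp f')$.

Let $G$ be an $n\times2$ matrix of independent standard complex Gaussians, and put

$$g(p)=\|p(A)G\|_F^2,\qquad\Delta p(z,w)=\frac{p(z)-p(w)}{z-w}.$$

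Since $\Delta$ lowers the degree in each variable, a form $N$ is defined recursively by

$$N(p)=g(p)+\rho^2(g\otimes N)(\Delta p).\tag{2.2}$$

The second term measures the response of $p$ to a small disturbance at each multiplication by $A$. The idea that rounding enlarges the spectrum is due to Greenbaum [7], and the algebra of iterated difference quotients is familiar from free probability [16]. In terms of divided differences,

$$N(p)=\sum_{j=0}^{\deg p}\rho^{2j}\,g^{\otimes(j+1)}\big(p[z_0,\ldots,z_j]\big).\tag{2.3}$$

The last term is positive when $p\ne0$ and $G\ne0$, so $\|p\|_*=N(p)^{1/2}$ is a norm.

Divided differences of orders $i$ and $l$ in the two variables of $\Delta p$ give the divided difference of $p$ of order $i+l+1$. Each order $j$ arises in $j$ ways, and hence

$$\rho^2(N\otimes N)(\Delta p)\le(\deg p)\,N(p).\tag{2.4}$$

EXAMPLE 2.1. Let $A=\lambda I$ and $r=\rho\|G\|_F$. The form $g$ has rank one. For $p=\sum a_j(z-\lambda)^j$, however, $N(p)=\|G\|_F^2\sum|a_j|^2r^{2j}$. Thus $N$ replaces the eigenvalue by a circle of radius $r$.

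The first lemma shows that $N$ can be recovered from an inexact $g$.

LEMMA 2.2. *Let $\hat g$ be a Hermitian form on $\mathcal P_d$ with $|\hat g-g|\le\epsilon N$, where $\epsilon(d+1)^2\le1/3$. Define $\hat N$ from $\hat g$ by (2.2). Then $|\hat N-N|\le N/2$ on $\mathcal P_d$.*

*Proof.* Let $e_j$ be the least number with $|\hat N-N|\le e_jN$ on $\mathcal P_j$, and let $e_{-1}=0$. We have

$$(\hat N-N)(p)=(\hat g-g)(p)+\rho^2\big((\hat g-g)\otimes\hat N\big)(\Delta p)+\rho^2\big(g\otimes(\hat N-N)\big)(\Delta p).$$

Bound the second term by (2.4) and the third by (2.2). This gives $e_j\le\epsilon+j\epsilon(1+e_{j-1})+e_{j-1}$. Hence $1+e_j\le(1+(j+1)\epsilon)(1+e_{j-1})$, and $e_d\le\exp(1/3)-1<1/2$. ∎

Next we show that $\|\cdot\|_*$ is comparable to the maximum norm on a set. Put $R(z)=(zI-A)^{-1}$. Let $\Omega_0$ be the compact set consisting of the eigenvalues of $A$ and the points where $\rho\|R(z)G\|_F\ge1$. Let $\Omega_1$ and $\Omega_2$ be its closed neighborhoods of radii $\tau$ and $2\tau$.

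LEMMA 2.3. *With probability at least $1-\delta/2$,*

$$\|G\|_F\le1/\delta\qquad\text{and}\qquad\Lambda_\sigma\subset\Omega_0\subset\Omega_2\subset\Lambda_\delta.\tag{2.5}$$

*Proof.* By Markov's inequality, the first bound fails with probability at most $2n\delta^2$. It implies $\Omega_0\subset\Lambda_{\delta^2}$. Since $\sigma_{\min}(zI-A)$ is 1-Lipschitz in $z$, it also implies $\Omega_2\subset\Lambda_\delta$.

A maximal $\sigma$-separated subset of $\Lambda_\sigma$ has at most $16/\sigma^2$ points. For each such point $z'$, fix a unit vector $w$ with $\|w^*(z'I-A)\|\le\sigma$. The probability that $\|w^*G\|<\delta^4$ is at most $\delta^{16}/2$. Thus, except with probability $32\delta^2$, we have $\|w^*G\|\ge\delta^4$ for all these $w$. If $z\in\Lambda_\sigma$ is not an eigenvalue, the vector belonging to the nearest $z'$ gives

$$\delta^4\le\|w^*(zI-A)R(z)G\|\le2\sigma\|R(z)G\|_F.$$

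Hence $z\in\Omega_0$. Finally, $(2n+32)\delta^2\le\delta/2$. ∎

From now on, $G$ is assumed to satisfy (2.5). Note that $\Omega_2$ lies in the disc $|z|\le2$.

THEOREM 2.4. *For every $p\in\mathcal P_{2m}$,*

$$\|p(A)\|\lesssim\|p\|_{\Omega_1}\qquad\text{and}\qquad\|p\|_{\Omega_2}\lesssim\|p\|_*\lesssim\|p\|_{\Omega_1}.$$

*Proof.* Take a square grid of side $\tau/2$, and let $\Gamma$ be the oriented boundary of the union of the closed squares that meet $\Omega_0$. Then $\Gamma\subset\Omega_1\setminus\Omega_0$, its length is $\lesssim1$, and it winds once around each eigenvalue. On $\Gamma$ we have $\|R(\zeta)\|\le1/\sigma$ and $\|R(\zeta)G\|_F\le1/\rho$. Cauchy's formula gives the first inequality.

By the contour formula for divided differences, $g^{\otimes(j+1)}(p[z_0,\ldots,z_j])$ is the squared norm of

$$\frac1{2\pi i}\int_\Gamma p(\zeta)\,(R(\zeta)G)^{\otimes(j+1)}\,d\zeta.$$

So each term of (2.3) is at most $(|\Gamma|\,\|p\|_{\Omega_1}/(2\pi\rho))^2$, and $\|p\|_*\lesssim\|p\|_{\Omega_1}$.

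For the remaining inequality it suffices, by the maximum principle, to bound $|p(z)|$ for $z\in\partial\Omega_2$. There $\|R(z)\|\le1/\sigma$. Choose $z'\in\Omega_0$ with $|z-z'|=2\tau$. Then $\|R(z')\|\le2/\sigma$, and the identity $R(z')=R(z)+(z-z')R(z')R(z)$ gives

$$1/\rho\le\|R(z')G\|_F\le(1+1/m)\|R(z)G\|_F.$$

Let $c_d$ be the norm of evaluation at $z$ on $(\mathcal P_d,\|\cdot\|_*)$, with $c_{-1}=0$. For $p\in\mathcal P_d$, the identity $p(z)R(z)G=R(z)p(A)G+\Delta p(A,z)G$ yields

$$|p(z)|\le(1+1/m)\,\rho\left[\sigma^{-1}g(p)^{1/2}+c_{d-1}\big((g\otimes N)(\Delta p)\big)^{1/2}\right].$$

By (2.2) and the Cauchy–Schwarz inequality, $c_d^2\le(1+1/m)^2(\rho^2/\sigma^2+c_{d-1}^2)$. Therefore $c_{2m}\lesssim1$. ∎

Put $\langle\zeta\rangle=(1+|\zeta|^2)^{1/2}$. For every polynomial $q$ and every $\zeta\in\mathbb C$,

$$\langle\zeta\rangle\|q\|_{\Omega_1}\lesssim\|(z-\zeta)q\|_{\Omega_2}.\tag{2.6}$$

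Indeed, at points $z\in\Omega_1$ with $|z-\zeta|\ge\tau/2$ we have $\langle\zeta\rangle\lesssim|z-\zeta|$. At any other point of $\Omega_1$, apply the maximum principle on the disc of radius $\tau/2$ about $\zeta$, which then lies in $\Omega_2$.

A basis $\phi_0,\ldots,\phi_d$ of $\mathcal P_d$ is called *good* if $\deg\phi_i=i$ and

$$\tfrac12\|y\|^2\le N\Big(\sum y_i\phi_i\Big)\le2\|y\|^2\qquad\text{for all }y\in\mathbb C^{d+1}.$$

For such a basis put $k(\zeta)=(\sum_i|\phi_i(\zeta)|^2)^{1/2}$. The next lemma is an inequality of Bernstein–Walsh type, proved with the classical Fekete points.

LEMMA 2.5. *Let $\phi_0,\ldots,\phi_d$ be good, where $2\le d\le m$. Then $|p(\zeta)|\lesssim k(\zeta)^2\|p\|_{\Omega_2}$ for all $p\in\mathcal P_{2d}$ and $\zeta\in\mathbb C$.*

*Proof.* By Theorem 2.4, $|q(\zeta)|\lesssim k(\zeta)\|q\|_{\Omega_1}$ for $q\in\mathcal P_d$. Taking $q=1$ gives $1\lesssim k(\zeta)$, which settles the case $\zeta\in\Omega_2$.

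Choose $z_1,\ldots,z_d\in\Omega_1$ to maximize $\prod_{i<j}|z_i-z_j|$. Let $F$ be a multiple of $\prod(z-z_i)$ with $\|F\|_{\Omega_1}=1$. By maximality, the Lagrange polynomials $F(z)/((z-z_i)F'(z_i))$ have modulus at most 1 on $\Omega_1$. Hence $|F'(z_i)|\ge1/4$. The expansion

$$\frac1{F(z)}=\sum_i\frac1{F'(z_i)(z-z_i)}$$

then gives $|1/F|\le4d/\tau$ on $\partial\Omega_2$. The function $p/F^2$ is analytic outside $\Omega_2$, including at infinity. So for $\zeta\notin\Omega_2$,

$$|p(\zeta)|\le(4d/\tau)^2|F(\zeta)|^2\|p\|_{\Omega_2}\lesssim k(\zeta)^2\|p\|_{\Omega_2}.\qquad∎$$

The following theorem is the key to doubling the degree without an inner product.

THEOREM 2.6. *Let $\phi_0,\ldots,\phi_d$ be good, where $2\le d\le m$. For $l=1,2$, let $\psi_l=\sum_{i=0}^d\xi_{il}\phi_i$ with independent standard complex Gaussians $\xi_{il}$. With probability at least $1-\delta^2$, all $|\xi_{il}|\lesssim1$, the products*

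$$\phi_i\psi_l,\qquad0\le i<d,\quad l=1,2,$$

*form a basis of $\mathcal P_{2d-1}$, and the coordinates of every $p\in\mathcal P_{2d-1}$ in this basis have modulus $\lesssim\|p\|_*$.*

*Proof.* Almost surely $\psi_1\psi_2$ has $2d$ simple zeros. Partial fractions for $p/(\psi_1\psi_2)$ give $p=q_1\psi_1+q_2\psi_2$, where

$$q_2(z)=\sum_{\psi_1(\zeta)=0}\frac{p(\zeta)}{\psi_1'(\zeta)\psi_2(\zeta)}\,\frac{\psi_1(z)}{z-\zeta},\tag{2.7}$$

and $q_1$ is given by the symmetric formula. Thus the $2d$ products span $\mathcal P_{2d-1}$ and form a basis.

We control the denominators by a Kac–Rice computation. Write $\psi_1=\xi_{01}\phi_0+r$, and let $f$ be the density of the constant $\xi_{01}\phi_0$. For $H\ge0$, the change of variables $w=-r(\zeta)$ gives

$$\mathbb E\sum_{\psi_1(\zeta)=0}\frac{H(\zeta)}{|\psi_1'(\zeta)|^2}=\int_{\mathbb C}H(\zeta)\,\mathbb E f(-r(\zeta))\,d^2\zeta=\int_{\mathbb C}\frac{H(\zeta)}{\pi k(\zeta)^2}\,d^2\zeta,$$

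because $\mathbb Ef(-r(\zeta))$ is the density of $\psi_1(\zeta)$ at 0. For $H=k^2\langle\zeta\rangle^{-4}$, the last integral equals 1. Moreover, given $\psi_1$, the number $\psi_2(\zeta)/k(\zeta)$ is a standard complex Gaussian at each zero $\zeta$ of $\psi_1$.

Markov's inequality and a union bound now show that, except with probability $3\delta^3$,

$$\sum_i|\xi_{i1}|^2\le\delta^{-4},\qquad\frac{k(\zeta)^2}{\langle\zeta\rangle^4|\psi_1'(\zeta)|^2}\le\delta^{-3},\qquad\frac{k(\zeta)}{|\psi_2(\zeta)|}\le\delta^{-2}$$

at all zeros of $\psi_1$. On this event, (2.6) and Theorem 2.4 give $\|\psi_1/(z-\zeta)\|_*\lesssim1/\langle\zeta\rangle$. Lemma 2.5, applied to $p$ and $zp$, gives $|p(\zeta)|\lesssim k(\zeta)^2\|p\|_*/\langle\zeta\rangle$. Substituting in (2.7), we obtain $\|q_2\|_*\lesssim\|p\|_*$.

The same argument applies to $q_1$, and $6\delta^3\le\delta^2$. Since the $\phi_i$ are good, the bound on the coordinates follows. ∎

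## 3. Parallel algorithm

A good basis satisfies a recurrence $z\phi_i=\sum_{l\le i+1}h_{li}\phi_l$ with $h_{i+1,i}\ne0$. It can therefore be applied to a vector without any synchronization.

ALGORITHM 1: Evaluation of $\phi_0(A)y,\ldots,\phi_d(A)y$

1. $v_0=\phi_0y$

   **For** $i=0,1,\ldots,d-1$ **do:**
2. $w_i=Av_i$
3. $v_{i+1}=h_{i+1,i}^{-1}w_i-\sum_{l\le i}(h_{li}/h_{i+1,i})v_l$

In this section $u\le\delta^{c_0}$, where $c_0$ is a sufficiently large absolute constant. The constants hidden in $\lesssim$ do not depend on $c_0$.

LEMMA 3.1. *If the basis is good and $d\le2m$, the computed vectors satisfy $\|v_i-\phi_i(A)y\|\lesssim u\|y\|$.*

*Proof.* By Theorem 2.4, $\|\phi_i(A)\|\lesssim1$, and $\|z\phi_i\|_*\lesssim1$ for $i<d$. Hence $|h_{li}|\lesssim1$. Put

$$f_i=\sum_{l\le i+1}h_{li}v_l-Av_i,\qquad M=\max_i\|v_i\|.$$

By (1.a) and (1.b), $\|f_i\|\lesssim uM$.

Define linear maps on polynomials by $V\phi_i=v_i$ and $F\phi_i=f_i$. Then $V(zq)=AVq+Fq$ for $q\in\mathcal P_{d-1}$, so that $V(z^j)=A^jV1+\sum_{a+c=j-1}A^aF(z^c)$. Writing $\Delta\phi_i=\sum_{a,c<d}\gamma_{ac}\phi_a(z)\phi_c(w)$, we get by linearity

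$$v_i=\phi_i(A)V1+\sum_{a,c}\gamma_{ac}\phi_a(A)f_c.$$

By (2.4), $\sum|\gamma_{ac}|^2\le4(N\otimes N)(\Delta\phi_i)\lesssim1$. Also $\|V1-y\|\le3u\|y\|$, even if $y$ is stored with relative error $u$. Thus $\|v_i-\phi_i(A)y\|\lesssim u(\|y\|+M)$. For large $c_0$ this implies $M\lesssim\|y\|$, and the lemma follows. ∎

In the next algorithm, $n\times2$ blocks are processed column by column and paired by the Frobenius inner product. Every computed Gram matrix is replaced by its Hermitian part.

ALGORITHM 2: Doubling GMRES

1. Draw $G$, and compute $AG$ and $A^2G$. **Synchronize** to get the Gram matrix of these three blocks. Regard it as the matrix of a form $\hat g$ in the basis $1,z,z^2$. Set $d=2$.
2. Compute $\hat N$ from $\hat g$ by (2.2), and compute its orthonormal polynomials $\phi_0,\ldots,\phi_d$. If $d>m$, go to step 7.
3. Draw $\psi_l=\sum_i\xi_{il}\phi_i$, $l=1,2$, as in Theorem 2.6.
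4. Compute $V_i\approx\phi_i(A)G$ for $i\le d$ by Algorithm 1, and form $Y_l=\sum_i\xi_{il}V_i$.
5. Compute $W_{il}\approx\phi_i(A)Y_l$ for $i<d$ by Algorithm 1.
6. **Synchronize** to get the Gram matrix of the $W_{il}$. Regard it as the matrix of a new form $\hat g$ in the basis $\phi_i\psi_l$. Set $d:=2d-1$ and go to step 2.
7. Compute $v_i\approx\phi_i(A)b$ and $w_i\approx Av_i$ for $i<m$.
8. **Synchronize** to get the Gram matrix of $b,w_0,\ldots,w_{m-1}$. Let $\hat Q(y)$ be the resulting approximation to $\|b-\sum y_iw_i\|^2$.
9. **Form the approximate solution:** find the minimizer $\hat y$ of $\hat Q(y)+\sqrt u\|y\|^2$, and set $x=\sum\hat y_iv_i$.

THEOREM 3.2. *There is an absolute constant $c_0$ with the following property. Assume (2.1), and let the errors obey (1.a)–(1.c) with $0<u\le\delta^{c_0}$, scalar operations being exact. With probability at least $1-\delta$, Algorithm 2 does not break down and*

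$$\|b-Ax\|\le\min_{p\in\mathcal P_m,\ p(0)=1}\Big\{\|p(A)b\|+\delta\big(1+\|p\|_{\Lambda_\delta}\big)\Big\}.\tag{3.1}$$

*It uses $\lceil\log_2m\rceil+2$ synchronizations and at most $15m$ SPMVs.*

*Proof.* The degree takes the values $d=2^j+1$ for $0\le j\le J=\lceil\log_2m\rceil$. So there are $J+2$ synchronizations, and always $d<2m$. One pass through steps 4 and 5 takes $3d-2$ block products. Including step 1, the total is at most $3\cdot2^J+J\le7m$ block products, that is, $14m$ SPMVs. Step 7 takes $m$ more.

Assume (2.5). We claim that, outside the exceptional events of Theorem 2.6, every form $\hat g$ entering step 2 satisfies

$$|\hat g(p)-g(p)|\lesssim uN(p).\tag{3.2}$$

For large $c_0$, Lemma 2.2 then shows that $\hat N$ is positive definite and that its orthonormal basis is good.

In step 1, the Gram matrix has errors $\lesssim u$. The set $\Omega_1$ contains a disc of radius $\tau$. By Cauchy's estimates and Theorem 2.4, the monomial coefficients of $p\in\mathcal P_2$ are therefore $\lesssim\|p\|_*$. This gives (3.2).

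Suppose next that step 3 is entered with a good basis. Conditionally on the past, the conclusion of Theorem 2.6 holds with probability at least $1-\delta^2$. Two applications of Lemma 3.1 give

$$\|W_{il}-(\phi_i\psi_l)(A)G\|_F\lesssim u,\qquad\|W_{il}\|_F\lesssim1.$$

So the Gram matrix of step 6 has errors $\lesssim u$. The coordinates of $p$ are $\lesssim\|p\|_*$, and (3.2) follows.

Each pass starts again from $G$ and uses only the goodness of the preceding basis. Thus the constant in (3.2) is the same in every pass. The total failure probability is at most $\delta/2+J\delta^2\le\delta$.

It remains to analyze steps 7 to 9. Put $q_y=\sum_{i<m}y_i\phi_i$ and $Q(y)=\|b-Aq_y(A)b\|^2$. By Lemma 3.1, the Gram matrix of step 8 differs by $\lesssim u$ from that of $b$ and the exact vectors $A\phi_i(A)b$. For large $c_0$ the difference has norm at most $\sqrt u/2$. Hence $\hat y$ exists, and for every $y$,

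$$Q(\hat y)+\tfrac12\sqrt u\,(1+\|\hat y\|^2)\le Q(y)+\tfrac32\sqrt u\,(1+\|y\|^2).\tag{3.3}$$

Taking $y=0$ gives $\|\hat y\|\le2u^{-1/4}$. Therefore $\|x-q_{\hat y}(A)b\|\lesssim u^{3/4}$.

Every residual polynomial in $\mathcal P_m$ has the form $p=1-zq_y$. By Theorem 2.4 and (2.6) with $\zeta=0$,

$$\|y\|\lesssim\|1-p\|_{\Omega_2}\le1+\|p\|_{\Lambda_\delta}.$$

Taking square roots in (3.3), we obtain

$$\|b-Ax\|-\|p(A)b\|\lesssim u^{1/4}(1+\|p\|_{\Lambda_\delta}).$$

This gives (3.1) when $c_0$ is large enough. ∎

COROLLARY 3.3. *Whenever (3.1) holds, $\|b-Ax\|\le(1+\sqrt\delta)\overline R_m+\delta$.*

*Proof.* Let $p$ attain $\overline R_m$. Comparing $b+e$ with $b-e$ gives $\|p(A+E)e\|\le\overline R_m$ for all admissible $E$ and $e$. Hence $\|p\|_{\Lambda_\delta}\le\max_E\|p(A+E)\|\le\overline R_m/\sqrt\delta$. Substitute this in (3.1). ∎

In particular, if the GMRES polynomial itself is at most $\delta^{-1/2}$ on $\Lambda_\delta$, then (3.1) exceeds the exact GMRES residual by at most $2\sqrt\delta$. The matrix may be indefinite or defective, and the algorithm is given no spectral information beyond $\|A\|\le1$.

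The costs are summarized in Table 1. The most expensive scalar task is (2.2), which in the monomial basis reads

$$\hat N(z^i,z^j)=\hat g(z^i,z^j)+\rho^2\sum_{a<i,\ c<j}\hat g(z^a,z^c)\,\hat N(z^{i-1-a},z^{j-1-c}).$$

Table 1. Operation counts for reaching degree $m$

| Algorithm | Scalar operations | Vector operations | SPMV | Synchronizations |
|---|---|---|---|---|
| GMRES as in [19] | $O(m^2)$ | $O(m^2n)$ | $m+1$ | $2m+1$ |
| Doubling GMRES | $O(m^4)$, exact | $O(m^2n)$ | $\le15m$ | $\lceil\log_2m\rceil+2$ |

## 4. Lower bound results

In this section, we show that the pseudospectral term in (3.1) cannot be removed by any method with few synchronizations. A related gap between exact and perturbed polynomial approximation was shown for symmetric matrices in [11].

The test problem is as follows. Given integers $m\ge2$, $T\ge1$ and a number $0<u<1$, put

$$t=\lceil\log_2(100T^2/u)\rceil,\qquad\ell=20mT,\qquad A=\begin{pmatrix}C&0\\0&S\end{pmatrix}.$$

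Here $S$ is the direct sum of $\ell$ cyclic shifts of order $m$. The matrix $C$ acts on an orthonormal basis $e_{-t},\ldots,e_{t-1}$, with $e_t=e_{-t}$, by

$$Ce_i=2e_{i+1}\quad(-t\le i<0),\qquad Ce_i=8e_{i+1}\quad(0\le i<t).$$

Thus $n=2t+20m^2T$, $\|A\|=8$ and $\|A^{-1}\|=1$. Let $b$ be the first coordinate vector of the second block. The vectors $b_i=A^ib$, $0\le i<m$, are orthonormal and $A^mb=b$, so exact GMRES terminates at step $m$.

We first show that this convergence survives backward errors, such as those committed by stable implementations of GMRES [5].

THEOREM 4.1. *Let $0<\gamma\le1/(100(m+t))$ and $\|E\|\le\gamma$. There is a residual polynomial $p\in\mathcal P_{m+2t}$ with $\|p(A+E)\|\le48m^2\gamma$.*

*Proof.* Note that $\sigma_{\min}(zI-C)\ge2-|z|$. On the circles of radius $2\gamma$ about the $m$-th roots of unity, the resolvent of $A+E$ therefore has norm at most $1/\gamma$. By continuity, these circles enclose $m\ell$ eigenvalues. The others, $\mu_1,\ldots,\mu_{2t}$, have modulus at least $2-\gamma$. Put $\chi_E(z)=\prod_i(1-z/\mu_i)$, so that $\chi_0(z)=1-(z/4)^{2t}$.

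For $j\ge1$, the sum $\sum_i\mu_i^{-j}$ is the trace of the matrix

$$F_j(E)=-\frac1{2\pi i}\oint_{|z|=3/2}z^{-j}(zI-A-E)^{-1}dz,$$

which has rank $2t$. The resolvent identity gives $\|F_j(E)-F_j(0)\|\le12\gamma(2/3)^j$. So the traces differ by at most $48t\gamma(2/3)^j$. Since $\log\chi_E(z)=-\sum_jz^j\operatorname{tr}F_j(E)/j$, we get

$$|\chi_E(z)|\le e^{96t\gamma}|\chi_0(z)|\le6\qquad(|z|\le5/4).$$

Take $p=(1-z^m)\chi_E$. Then $p(A+E)$ vanishes on the spectral subspace of the $\mu_i$, and $|p|\le24m\gamma$ on the $m$ small circles. Cauchy's formula on these circles gives the bound. ∎

THEOREM 4.2. *Consider any method in the sense of Section 1, even one designed for this $A$ and $b$. Suppose that it forms at most $T$ vectors, Gaussian vectors included, and uses at most $s$ synchronizations, where $(s+1)t\le m-2$. Then there is a random choice of errors obeying (1.a), all other operations being exact, for which its output satisfies*

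$$\|b-Ax\|\ge1/\sqrt2$$

*with probability at least $2/3$.*

*Proof.* The idea is that noise in the first block grows fast enough to hide any long advance along $b_0,b_1,\ldots$ between two synchronizations. We need two preliminary facts.

First, for $|z|=4$, define a functional on the first block by $\lambda_z(e_i)=(z/2)^i$ for $-t\le i\le0$ and $\lambda_z(e_i)=(z/8)^i$ for $0\le i<t$. The relation $\lambda_z(Ce_i)=z\lambda_z(e_i)$ holds except possibly at $i=t-1$. Hence

$$\lambda_z(e_0)=1,\qquad\|\lambda_z\|\le2,\qquad|\lambda_z(Cy)-z\lambda_z(y)|\le16\cdot2^{-t}\|y\|.\tag{4.1}$$

Second, regard the Gaussian vectors as taken from a list of length $T$. Let $U$ be the $S$-invariant subspace generated by their second blocks, and let $P$ be the orthogonal projector onto $U$. Since $\dim U\le mT$, symmetry among the $\ell$ cycles gives $\mathbb E\sum_i\|Pb_i\|^2\le1/20$. So with probability at least $0.9$,

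$$\Big\|\sum_{i<m}\beta_ib_i+r\Big\|^2\ge\tfrac12\|\beta\|^2\qquad\text{for all }\beta\in\mathbb C^m,\ r\in U.\tag{4.2}$$

We now choose the errors. The synchronizations divide the run into phases $j=0,\ldots,s$. We keep the second block of each vector $v$ in the form $\sum\beta_i(v)b_i+r$ with $r\in U$, where $\beta(v)=0$ for a Gaussian vector. In phase $j$ we will maintain $\beta_i(v)=0$ for $i>(j+1)t$.

Fix phase $j$, and put $f=jt$. Condition on the earlier phases and on the random draws of the method. The operations of the phase are then fixed. Attach an independent standard complex Gaussian $\xi_a$ to its $a$-th SPMV.

Under the rule below, $\beta(v)$ does not depend on $\xi$, and the first block of $v$ has the affine form $y_v+L_v\xi$. Put

$$\nu(v)^2=\|\beta(v)\|^2+\|y_v\|^2+\|L_v\|_F^2,\qquad\eta=\frac u{5T}.$$

When the $a$-th SPMV is applied to $v$, return

$$v'=Av-\beta_{f+t}(v)\,b_{f+t+1}+\eta\,\nu(v)\,\xi_a\,e_0.\tag{4.3}$$

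This maintains the stated support of $\beta$, and it does not use future draws of the method.

We claim that every vector of the phase satisfies

$$|\beta_{f+t}(v)|\le\eta\,\nu(v).\tag{4.4}$$

Associate a polynomial $\pi_v$ with each vector. It is zero for Gaussian vectors and for vectors present when the phase begins. It is linear under updates, and in (4.3) we set $\pi_{v'}(z)=z(\pi_v(z)+\beta_f(v))$. By induction, the coefficient of $z^i$ in $\pi_v$ is $\beta_{f+i}(v)$ for $1\le i\le t$.

Fix $z$ with $|z|=4$. We construct successively numbers $\theta_a$ with $|\theta_a|\le1/T$ such that

$$\lambda_z(L_v\theta)=2^{-t}\pi_v(z)\qquad\text{for every }v.\tag{4.5}$$

Both sides vanish for the initial and Gaussian vectors, and updates preserve the equality. It is preserved in (4.3) if

$$\eta\,\nu(v)\,\theta_a=z\lambda_z(L_v\theta)-\lambda_z(CL_v\theta)+2^{-t}z\beta_f(v).$$

The vector $L_v\theta$ involves only earlier entries of $\theta$, and its norm is at most $\nu(v)$. By (4.1), the right side has modulus at most $20\cdot2^{-t}\nu(v)$. So we can choose $|\theta_a|\le20\cdot2^{-t}/\eta\le1/T$.

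Now (4.5) gives $|\pi_v(z)|\le2^{t+1}\nu(v)$ on $|z|=4$. Cauchy's estimate for the coefficient of $z^t$ gives $|\beta_{f+t}(v)|\le2^{1-t}\nu(v)$, which proves (4.4).

Next we check (1.a). The vector $X=(\beta(v),\,y_v+L_v\xi)$ is complex Gaussian with $\mathbb E\|X\|^2=\nu(v)^2$. In an eigenbasis of its covariance, its coordinates are independent, with means $\mu_i$ and variances $\omega_i$, say. For $\alpha>0$,

$$\mathbb Ee^{-\alpha\|X\|^2}=\prod_i\frac{\exp\big(-\alpha|\mu_i|^2/(1+\alpha\omega_i)\big)}{1+\alpha\omega_i}\le\frac1{1+\alpha\nu(v)^2}.$$

If $\nu(v)>0$, take $\alpha=30T/\nu(v)^2$. It follows that $\nu(v)^2>30T\|X\|^2$ has probability at most $e/(30T)<1/(10T)$. The event $|\xi_a|^2>10T$ also has probability below $1/(10T)$.

There are at most $T$ SPMVs in the whole run. So with probability at least $0.7$, none of these events occurs and (4.2) holds. Then $\|X\|^2\le2\|v\|^2$, and by (4.4) each error in (4.3) has norm at most

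$$\eta\,(1+\sqrt{10T})\sqrt{60T}\,\|v\|\le7u\|v\|\le u\|A\|\|v\|.$$

If an error would ever violate (1.a), we use zero errors from then on. This rule is always admissible, and it agrees with (4.3) on the event just described.

On this event, $\beta_i(x)=0$ for $i>m-2$. The second block of $b-Ax$ is thus $b_0-\sum_{i\le m-2}\beta_i(x)b_{i+1}$ plus an element of $U$. By (4.2), its norm is at least $1/\sqrt2$. ∎

The two main theorems can be compared at the same precision. Divide $A$ by 8, let $T$ be any fixed power of $m$, let $\delta$ be a sufficiently small negative power of $m$, and put $u=\delta^{c_0}$. For large $m$, we have $t=O(\log m)$, and (2.1) holds with $m+2t$ in place of $m$. By Theorem 4.1, $\underline R_{m+2t}=O(m^2\delta)$. By Theorem 4.2, reliably reducing the residual below $1/\sqrt2$ takes $\Omega(m/\log m)$ synchronizations. There is no conflict with (3.1), because (4.1) shows that the GMRES polynomial is exponentially large on the pseudospectrum.

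In this model, then, convergence produced by a single polynomial that tolerates small perturbations needs only logarithmically many synchronizations. Convergence that requires adapting the polynomial to the rounding errors can need almost linearly many.

These results are theoretical. The constant $c_0$ given by the proof is large, rounding in the scalar part of Algorithm 2 has not been analyzed, and no numerical experiments were made. We also do not know whether the order $\log m$ in Theorem 3.2 is optimal.
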